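\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\newcommand{\Zhat}{\hat{Z}}
\newcommand{\Mhat}{\hat{M}}
\newcommand{\Phat}{\hat{P}}
\newcommand{\ghat}{\hat{g}}
\newcommand{\Zstar}{Z^{\star}}
\newcommand{\Mstar}{M^{\star}}
\newcommand{\gstar}{g^{\star}}
\newcommand{\Xom}{X_{\Omega}}
\newcommand{\Xbar}{\bar{X}}
\newcommand{\leqq@}[1]{\stackrel{\mathrm{(#1)}}{\leq}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Matrix Completion Under Monotonic Single Index Models:\\ A Short Error Analysis and a Necessary Correction}
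\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganti, Balzano and Willett stated a mean squared error bound for completing an $n\times m$ matrix, from $s$ noisy entries, when it is an unknown monotonic Lipschitz function of a rank $r$ matrix. Their estimator is a truncated SVD followed by Lipschitz isotonic regression. We give a short analysis of this estimator which compares it with a constant matrix and needs no complexity bound for the class of transfer functions. We obtain their bound, with every term squared or removed, plus one further term $rn/s$. That term cannot be avoided: we show that the theorem as printed is false, already for rank one and the identity transfer function. The printed bound follows from ours whenever it dominates $rn/s$, for instance for every $s$ if $r^5n^2\leq m^3$, and for all dimensions if $s\geq n\sqrt{rm}$.
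\end{abstract}

\section{Introduction}
Matrix completion asks for an estimate of a whole matrix from a sample of its entries. Low rank makes this possible, but low rank is lost when a nonlinear function is applied to each entry. Ganti, Balzano and Willett~\cite{gbw} proposed to estimate the low-rank matrix $\Zstar$ and the function $\gstar$ together. Their main theorem bounds the mean squared error (MSE) after one step of their algorithm, MMC. The argument runs through six lemmas, and uses covering numbers, Dudley's integral, a Pythagorean inequality and a singular value perturbation bound.

A simple calculation suggests a shorter route. The theorem assumes that $\Zstar\in\bbR^{n\times m}$ has rank $r$ and spectral norm $\|\Zstar\|=O(\sqrt n)$. If $\gstar$ is $L$-Lipschitz, then
\begin{equation}
\label{eqn:flat}
\frac1{mn}\sum_{i,j}\bigl(\gstar(\Zstar_{i,j})-\gstar(0)\bigr)^2\leq \frac{L^2\|\Zstar\|_F^2}{mn}\leq\frac{L^2r\|\Zstar\|^2}{mn}=O\Bigl(\frac rm\Bigr).
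\end{equation}
The target is therefore close to a constant matrix, and it is enough to show that the estimate is close to the same constant. The truncated SVD is close to it because a constant matrix has rank at most one. The regression step keeps it close because the fitted function is Lipschitz and preserves the sample mean.

\subsection{The model and our contributions}
\label{sec:model}
We use the model of~\cite{gbw}. Let $1\leq r\leq m\leq n$ and $n\geq2$. Let $\Zstar\in\bbR^{n\times m}$ have rank $r$, let $\gstar:\bbR\to\bbR$ be nondecreasing and $L$-Lipschitz, and set
\begin{equation}
\Mstar_{i,j}=\gstar(\Zstar_{i,j}),\qquad X=\Mstar+N,
\end{equation}
where $N$ has i.i.d.\ centered entries. As in condition M5 of~\cite{gbw}, the entries of $\Zstar$ and $X$ lie in $[-1,1]$. (Another constant bound only changes the constants below.) We observe $X$ at the positions $\Omega=(\omega_1,\ldots,\omega_s)$, which are uniform on $[n]\times[m]$ and independent of each other and of $N$. Thus $s=|\Omega|$, and repeated positions count with multiplicity. Our contributions are the following.
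\begin{enumerate}
\item In Section~\ref{sec:analysis} we bound the MSE of one-step MMC. The proof consists of one deterministic lemma, one sampling lemma and the triangle inequality. It needs neither the assumption of~\cite{gbw} on $\sigma_{r+1}(X)$ nor the parameter $\|\Mstar-\Zstar\|$.
\item We deduce the bound of~\cite[Theorem 1]{gbw} with the term $rn/s$ added, and give explicit conditions under which that term is absorbed.
\item We do not prove the printed bound for all parameter values, because it is false. Section~\ref{sec:counter} gives instances that satisfy all of its hypotheses, whose MSE is at least of order $rn/s$, and for which the printed bound is smaller than $rn/s$ by an arbitrarily large factor.
\end{enumerate}

\section{Related work}
The model, the estimator and the question are those of~\cite{gbw}. We know of no other proof of their theorem and of no earlier correction to it. The regression step comes from Kakade et al.~\cite{kkks}, who built on Kalai and Sastry~\cite{ks}. That its residuals sum to zero is a standard property of isotonic regression. Lee et al.~\cite{lee} treat unknown monotonic transformations of low-rank matrices with a different estimator, based on sign representations.

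Truncated SVDs of rescaled, zero-filled matrices are analyzed in~\cite{am,kmo,chatterjee}. Our handling of that step is the usual basic inequality of least squares combined with trace duality, as in~\cite{klt}. Our sampling lemma follows the Rademacher analysis of the trace-norm ball by Srebro and Shraibman~\cite{ss} and Foygel and Srebro~\cite{fs}. Klopp~\cite{klopp} used the inequality of Bandeira and van Handel~\cite{bvh} to save a logarithm in matrix completion, and we use it for the same purpose; see also~\cite{lw}. These tools are standard. Our contribution to the upper bound is the reduction to a constant matrix, after which they suffice.

The counterexample exploits the fact that a few entries per row of a very tall matrix can determine its right singular vectors without determining its rows. This regime is studied by Cao, Liang and Valiant~\cite{clv}. We also use the variational form of the Davis--Kahan argument, as in Vu and Lei~\cite{vl}.

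\section{The one-step algorithm for matrix completion}
Let $\Delta_k$ have a one at position $\omega_k$ and zeros elsewhere. Put
\begin{equation}
\Xom=\sum_{k=1}^sX_{\omega_k}\Delta_k,\qquad A=\frac{mn}{s}\Xom,\qquad \Zhat=\cP_r(A),
\end{equation}
where $\cP_r$ keeps the top $r$ terms of an SVD, with ties broken arbitrarily. Among matrices of rank at most $r$, $\Zhat$ is closest to $A$ in Frobenius norm.

\paragraph{The LPAV step:} Let $\cG$ be the set of nondecreasing $L$-Lipschitz functions on $\bbR$. Lipschitz isotonic regression (LPAV) computes
\begin{equation}
\label{eqn:lpav}
\ghat\in\arg\min_{g\in\cG}\sum_{k=1}^s\bigl(g(\Zhat_{\omega_k})-X_{\omega_k}\bigr)^2,
\end{equation}
taking $\ghat$ linear between consecutive values of $\Zhat_{\omega_k}$ and constant beyond the extreme ones. The output is $\Mhat_{i,j}=\ghat(\Zhat_{i,j})$. This is MMC with $T=1$, as defined in~\cite[Section 4]{gbw}.

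\section{MSE analysis of MMC}
\label{sec:analysis}
Write $\MSE(\Mhat)=\frac1{mn}\bbE\|\Mhat-\Mstar\|_F^2$, and let $\mu_1=\bbE\|N\|$, $\mu_2=\bbE\|N\|^2$ and $\alpha=\|\Mstar-\Zstar\|$. Two technical assumptions are made in~\cite{gbw}.
\begin{itemize}
\item[A1.] $\|\Zstar\|=O(\sqrt n)$.
\item[A2.] With probability at least $1-\delta$, $\sigma_{r+1}(X)=O(\sqrt n)$ up to factors logarithmic in $1/\delta$.
\end{itemize}
Theorem 1 of~\cite{gbw} asserts that A1 and A2 imply $\MSE(\Mhat)=O(\cB)$, where
\begin{equation}
\label{eqn:B}
\begin{split}
\cB={}&\sqrt{\frac rm}+\frac{\sqrt{mn\log n}}{s}+\frac{mn}{s^{3/2}}+\sqrt{\frac{r}{m\sqrt n}\Bigl(\mu_1+\frac{\mu_2}{\sqrt n}\Bigr)}\\
&+\sqrt{\frac{r\alpha}{m\sqrt n}\Bigl(1+\frac{\alpha}{\sqrt n}\Bigr)}+\sqrt{\frac{rmn\log^2n}{s^2}}.
\end{split}
\end{equation}
The constants in $O(\cdot)$ depend only on $L$ and on the constants in whichever assumptions are in force. The letter $C$ denotes universal constants. Our main bound uses neither assumption.

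\begin{thm}
\label{thm:main}
In the model of Section~\ref{sec:model},
\begin{equation}
\label{eqn:main}
\MSE(\Mhat)\leq C(1+L)^2\left(\frac{L^2\|\Zstar\|_F^2}{mn}+\frac{r\mu_2}{mn}+\frac{rmn\log^2n}{s^2}+\frac{rn}{s}\right).
\end{equation}
\end{thm}

\begin{corollary}
\label{cor:gbw}
Under A1,
\begin{equation}
\label{eqn:cor}
\MSE(\Mhat)=O\Bigl(\min\{\cB,\cB^2\}+\frac{rn}{s}\Bigr).
\end{equation}
Hence $\MSE(\Mhat)=O(\cB)$ whenever $rn/s=O(\cB)$. This holds for every $s$ if $r^5n^2=O(m^3)$, and for all $r,m,n$ if $s\geq n\sqrt{rm}$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:upper}.

\paragraph{Interpretation of the results:} For square matrices of rank at most $n^{1/5}$, the statement of~\cite{gbw} is recovered at every sample size. To simplify~\eqref{eqn:main} in general, recall that independent centered entries bounded by $2$ satisfy
\begin{equation}
\label{eqn:noise}
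\bbP\bigl(\|N\|>C(\sqrt n+t)\bigr)\leq2e^{-t^2},\qquad t>0
\end{equation}
\cite[Theorem 4.4.5]{vershynin}, so that $\mu_1\leq C\sqrt n$ and $\mu_2\leq Cn$. Also, $\cB\leq1$ forces $s\geq(mn)^{2/3}\geq mn^{1/3}$, and then the third term of~\eqref{eqn:main} is $O(rn/s)$. So under A1, whenever $\cB\leq 1$,
\[
\MSE(\Mhat)=O\Bigl(\frac rm+\frac{rn}{s}\Bigr).
\]
The error floor improves from $\sqrt{r/m}$ to $r/m$, and $\alpha$ plays no role.

Assumption A1 is strong. The mean of the observations has variance at most $1/s+1/(mn)$, so by~\eqref{eqn:flat} predicting it in every position already gives MSE $O(r/m+1/s)$. A guarantee under A1, ours included, limits how much MMC overfits. It does not show that MMC learns $\gstar$.

\section{A synthetic counterexample}
\label{sec:counter}
Fix positive integers $r,m,K$ with $r$ dividing $m$, and let $n\to\infty$ through multiples of $r$. Take $\gstar(z)=z$, $L=1$, $s=Krn$, noise entries uniform on $\{-\frac12,\frac12\}$, and
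\begin{equation}
\label{eqn:instance}
\Zstar_{i,j}=\begin{cases}\theta&\text{if }i\equiv j \pmod r,\\0&\text{otherwise,}\end{cases}
\qquad\theta=\frac1{200\sqrt{Km}}.
\end{equation}

\begin{thm}
\label{thm:counter}
These instances belong to the model, satisfy A1 and A2 with universal constants, and have
\[
\limsup_{n\to\infty}\cB\leq C\sqrt{\frac rm},\qquad
\liminf_{n\to\infty}\MSE(\Mhat)\geq\frac1{40000K}=\frac{1}{40000}\cdot\frac{rn}{s}.
\]
\end{thm}
The proof is in Appendix~\ref{app:lower}. Since $m$ is arbitrary, the ratio $\MSE(\Mhat)/\cB$ is unbounded, and the term $rn/s$ in~\eqref{eqn:cor} has the right order for every $r$ and $K$.

The mechanism is easiest to see when $r=K=1$. Each row of $\Zhat$ is then nearly constant, and equal to the sum of the observations in that row. Many rows contain a single observation, so $\Zhat$ predicts the training noise well. LPAV fits this relation and spreads the noise along the entire row.

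\paragraph{Where the term is lost:} The proof of Proposition 1 in~\cite{gbw} evaluates the second moment of $Y=mnX_{\omega_1}\Delta_1$ as the entrywise square of $X$. The correct values are $\bbE_\Omega YY^\top=mn\diag(XX^\top)$ and $\bbE_\Omega Y^\top Y=mn\diag(X^\top X)$, where $\diag$ keeps only the diagonal. The latter can have norm $mn^2$, which contributes $\frac r{mn}\cdot\frac{mn^2}{s}=\frac{rn}s$ to the error bound for $\Zhat$. Lemma 2 of~\cite{gbw} also contains a term $\sqrt{n/s}$ that is absent from~\eqref{eqn:B}. Restoring it would not repair the theorem: take $K=1$ with $r$ and $m/r$ both large.

\section{Conclusions and future work}
Comparison with a constant matrix gives a short analysis of one-step MMC. The bound of~\cite{gbw} needs the additional term $rn/s$, and its other terms can all be improved. Our counterexamples are tall matrices, and we have not determined whether the condition $r^5n^2=O(m^3)$ in Corollary~\ref{cor:gbw} is necessary. We make no claim about more than one step of the algorithm.

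\appendix

\section{Error analysis of one-step MMC}
\label{app:upper}
\subsection{Notation and standard inequalities}
For $H\in\bbR^{n\times m}$ write
\[
\av(H)=\frac1{mn}\sum_{i,j}H_{i,j},\qquad \av_\Omega(H)=\frac1s\sum_{k=1}^sH_{\omega_k},\qquad \rms(H)=\frac{\|H\|_F}{\sqrt{mn}}.
\]
Scalars are identified with constant matrices, and $|H|$ and the product $\circ$ are entrywise. Let $\Xbar=\av_\Omega(X)$, and let $W=\sum_k\Delta_k$ be the matrix of sample counts. By the definition of $A$,
\begin{equation}
\label{eqn:A}
\av(A\circ H)=\av_\Omega(X\circ H).
\end{equation}
If $H$ has rank at most $2r$, its nuclear norm is at most $\sqrt{2r}\|H\|_F$. So for every matrix $Y$,
\begin{equation}
\label{eqn:duality}
|\tr(Y^\top H)|\leq\sqrt{2rmn}\,\|Y\|\rms(H).
\end{equation}
We quote three general inequalities. Here $\epsilon_1,\ldots,\epsilon_s$ are independent uniform signs, independent of everything else.
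\begin{itemize}
\item[F1.] \emph{Symmetrization}~\cite[Lemma 2.3.1]{vw}. For a bounded class of functions $f$ on $[n]\times[m]$,
\[
\bbE\sup_f\Bigl|\sum_k\bigl(f(\omega_k)-\bbE f(\omega_k)\bigr)\Bigr|^2\leq4\,\bbE\sup_f\Bigl|\sum_k\epsilon_kf(\omega_k)\Bigr|^2.
\]
\item[F2.] \emph{Contraction}~\cite[Theorem 4.12]{lt}. For bounded $T\subset\bbR^s$ and $1$-Lipschitz $\phi_k$ with $\phi_k(0)=0$,
\[
\bbE\sup_{t\in T}\Bigl|\sum_k\epsilon_k\phi_k(t_k)\Bigr|^2\leq4\,\bbE\sup_{t\in T}\Bigl|\sum_k\epsilon_kt_k\Bigr|^2.
\]
\item[F3.] \emph{Norm of a Gaussian matrix.} If $G\in\bbR^{n\times m}$ has independent $\mathcal N(0,w_{i,j})$ entries, then
\[
\bbE\|G\|^2\leq C\Bigl(\max_i\sum_jw_{i,j}+\max_j\sum_iw_{i,j}+\log n\cdot\max_{i,j}w_{i,j}\Bigr).
\]
Theorem 3.1 of~\cite{bvh} gives this for $(\bbE\|G\|)^2$, and $\operatorname{Var}\|G\|\leq\max w_{i,j}$ by the Gaussian Poincar\'e inequality~\cite[Theorem 3.20]{blm}.
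\end{itemize}
We use F3 only to save a logarithm. The matrix Bernstein inequality employed in~\cite{gbw} could take its place, at the cost of a factor $\log n$ on the term $rn/s$.

\subsection{Towards proof of Theorem~\ref{thm:main}}
The first lemma is all that we need to know about LPAV.

\begin{lemma}
\label{lem:lpav}
The entries of $\Mhat$ lie in $[-1,1]$, and for every $c\in\bbR$,
\[
\rms(\Mhat-\Xbar)\leq L\rms(\Zhat-c)+L\av_\Omega|\Zhat-c|.
\]
\end{lemma}
\begin{proof}
Clipping $\ghat$ to $[-1,1]$ keeps it in $\cG$, and would strictly decrease the objective in~\eqref{eqn:lpav} if a fitted value lay outside $[-1,1]$. So the fitted values, and hence the interpolated ones, lie in $[-1,1]$. Adding a constant also preserves $\cG$, so the residuals sum to zero, that is, $\av_\Omega(\Mhat)=\Xbar$. Therefore
\[
|\Mhat_{i,j}-\Xbar|\leq\frac1s\sum_k\bigl|\ghat(\Zhat_{i,j})-\ghat(\Zhat_{\omega_k})\bigr|\leq L|\Zhat_{i,j}-c|+L\av_\Omega|\Zhat-c|.\qedhere
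\]
\end{proof}

The second lemma compares sample averages with full averages. It is uniform over low-rank matrices, so it applies to matrices that depend on the data.

\begin{lemma}
\label{lem:sampling}
Let $\cH$ be the set of matrices $H$ of rank at most $2r$ with $\rms(H)\leq1$, and let
\[
D_1=\sup_{H\in\cH}\bigl|\av_\Omega(X\circ H)-\av(X\circ H)\bigr|,\qquad
D_2=\sup_{H\in\cH}\bigl|\av_\Omega|H|-\av|H|\bigr|.
\]
Then $\displaystyle\bbE D_\ell^2\leq C\Bigl(\frac{rn}s+\frac{rmn\log^2n}{s^2}\Bigr)$ for $\ell=1,2$.
\end{lemma}
\begin{proof}
Let $R=\sum_k\epsilon_k\Delta_k$. Then
\begin{equation}
\label{eqn:DR}
\bbE D_\ell^2\stackrel{\mathrm{(a)}}{\leq}\frac{16}{s^2}\,\bbE\sup_{H\in\cH}\Bigl|\sum_k\epsilon_kH_{\omega_k}\Bigr|^2\stackrel{\mathrm{(b)}}{\leq}\frac{32rmn}{s^2}\,\bbE\|R\|^2.
\end{equation}
For (a), apply F1 given $X$, and then F2 given $X$ and $\Omega$, with $\phi_k(t)=X_{\omega_k}t$ or $\phi_k(t)=|t|$. Inequality (b) is~\eqref{eqn:duality}.

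Let $G=\sum_k\epsilon_k|\gamma_k|\Delta_k$ with independent standard Gaussians $\gamma_k$. Jensen's inequality in the $\gamma_k$ gives $\bbE\|R\|^2\leq\frac\pi2\bbE\|G\|^2$. Given $\Omega$, the entries of $G$ are independent $\mathcal N(0,W_{i,j})$, so F3 applies. The row and column sums of $W$ are binomial with means at most $s/m$, and its entries are binomial with mean $s/(mn)$. A binomial variable $\xi$ with mean at most $\lambda$ has $\bbE e^\xi\leq e^{2\lambda}$. By Jensen's inequality, the maximum of $q$ such variables therefore has mean at most $\log(qe^{2\lambda})=2\lambda+\log q$. Hence
\[
\bbE\|R\|^2\leq C\Bigl(\frac sm+\log n+\Bigl(\frac s{mn}+\log n\Bigr)\log n\Bigr)\leq C\Bigl(\frac sm+\log^2n\Bigr).
\]
Substitute this into~\eqref{eqn:DR}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $c=\gstar(0)$, so that $\rms(\Mstar-c)\leq L\rms(\Zstar)$, and put
\[
\Gamma=D_1+\sqrt{\frac{2r}{mn}}\,\|N\|+L\rms(\Zstar).
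\]
Write $A-c=(A-X)+N+(\Mstar-c)$. Apply~\eqref{eqn:A}, \eqref{eqn:duality} and Cauchy--Schwarz to the three parts respectively. For every $H$ of rank at most $2r$ this gives
\begin{equation}
\label{eqn:key}
\bigl|\av\bigl((A-c)\circ H\bigr)\bigr|\leq\Gamma\rms(H).
\end{equation}

\textbf{Bounding $\Xbar-c$:} Taking $H=1$ in~\eqref{eqn:key} gives $|\Xbar-c|\leq\Gamma$.

\textbf{Bounding $\Zhat-c$:} The matrix $c$ has rank at most $1\leq r$, so $\|A-\Zhat\|_F^2\leq\|A-c\|_F^2$. Put $H=\Zhat-c$, which has rank at most $2r$. Expanding the square gives $\rms(H)^2\leq2\av((A-c)\circ H)$, and so $\rms(H)\leq2\Gamma$ by~\eqref{eqn:key}.

\textbf{Bounding $\Mhat-\Xbar$:} For the same $H$ we have $\av_\Omega|H|\leq\av|H|+D_2\rms(H)\leq2\Gamma(1+D_2)$. By Lemma~\ref{lem:lpav},
\[
\rms(\Mhat-\Xbar)\leq\min\{2L\Gamma(2+D_2),\,2\}\leq6L\Gamma+2D_2,
\]
where the last step separates the cases $D_2\leq1$ and $D_2>1$.

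The triangle inequality now yields
\[
\rms(\Mhat-\Mstar)\leq\rms(\Mhat-\Xbar)+|\Xbar-c|+\rms(\Mstar-c)\leq(6L+2)\Gamma+2D_2.
\]
Square, take expectations and apply Lemma~\ref{lem:sampling} to obtain~\eqref{eqn:main}.\qed

\subsection{Proof of Corollary~\ref{cor:gbw}}
By~\eqref{eqn:flat} and~\eqref{eqn:B}, the first three terms of~\eqref{eqn:main} are $O(\cB^2)$. This proves~\eqref{eqn:cor} if $\cB\leq1$. Otherwise use $\MSE(\Mhat)\leq4$, which holds because $\Mhat$ and $\Mstar=\bbE X$ have entries in $[-1,1]$. If $s\geq n\sqrt{rm}$, then $rn/s\leq\sqrt{r/m}\leq\cB$. Finally, for every $s$,
\[
\frac{rn}s=\Bigl(\frac{r^5n^2}{m^3}\Bigr)^{1/6}\Bigl(\sqrt{\frac rm}\Bigr)^{1/3}\Bigl(\frac{mn}{s^{3/2}}\Bigr)^{2/3}\leq\Bigl(\frac{r^5n^2}{m^3}\Bigr)^{1/6}\cB,
\]
which gives the remaining claim.\qed

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:lower}
Congruences are modulo $r$. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on the fixed integers $r,m,K$. The constant $C$ remains universal. Let $P$ be the $m\times m$ matrix with $P_{j,j'}=r/m$ if $j\equiv j'$ and $0$ otherwise. It is an orthogonal projection of rank $r$, and $(\Zstar)^\top\Zstar=(\theta^2mn/r^2)P$.

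\textbf{Checking the assumptions:} The matrix $\Zstar$ has rank $r$ and norm $\theta\sqrt{mn}/r\leq\sqrt n$, and $|X_{i,j}|\leq\theta+\frac12\leq1$. Since $\Mstar=\Zstar$, we have $\alpha=0$ and $\sigma_{r+1}(X)\leq\|N\|$. Now~\eqref{eqn:noise} gives A2, and shows that the fourth term of~\eqref{eqn:B} is at most $C\sqrt{r/m}$. The three terms that involve $s$ tend to zero. So $\limsup\cB\leq C\sqrt{r/m}$.

\textbf{Approximating $\Zhat$:} Let $U=AP$ and $\eta=\max_{i,j}|\Zhat_{i,j}-U_{i,j}|$. We show that $\bbE\eta^2\to0$. Put $S=\Xom^\top\Xom$. Separating the products of distinct samples from those of equal samples gives
\[
\bbE S=\frac{s(s-1)}{(mn)^2}\,\bbE X^\top X+\frac s{mn}\diag(\bbE X^\top X),\qquad \bbE X^\top X=\frac{\theta^2mn}{r^2}P+\frac n4I.
\]
As $P$ has constant diagonal, $\bbE S=aI+bP$ for scalars $a,b$ with $b/n\to K^2\theta^2/m>0$. We have $\Zhat=A\Phat$, where $\Phat$ maximizes $\tr(SQ)$ over orthogonal projections $Q$ of rank $r$. Thus
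\[
\frac b2\|\Phat-P\|_F^2=\tr\bigl((\bbE S)(P-\Phat)\bigr)\leq\tr\bigl((S-\bbE S)(\Phat-P)\bigr),
\]
and so $\|\Phat-P\|_F\leq2\|S-\bbE S\|_F/b$.

Let $d$ be the largest row sum of $W$. Each row sum is binomial with mean $Kr$, so $\bbP(d>t)\leq ne^{2Kr-t}$ and $\bbE d^4=O(\log^4n)$. The entry $S_{j,j'}=\sum_i(\Xom)_{i,j}(\Xom)_{i,j'}$ is a function of $s+n$ independent variables, namely the $\omega_k$ and the rows of $N$. Resampling one of them changes at most two summands, each of absolute value at most $(d+1)^2$ before and after. The Efron--Stein inequality~\cite[Theorem 3.1]{blm} bounds the variance by half the sum of the expected squared changes. Hence
\[
\operatorname{Var}S_{j,j'}\leq8(s+n)\,\bbE(d+1)^4=O(n\log^4n),\qquad \bbE\|\Phat-P\|_F^2=O\Bigl(\frac{\log^4n}n\Bigr).
\]
The rows of $A$ have Euclidean norm at most $md$, so $\eta\leq md\|\Phat-P\|$. Since $\|\Phat-P\|\leq1$,
\[
\bbE\eta^2\leq m^2\,\bbE\bigl[d^2\|\Phat-P\|\bigr]\leq m^2\sqrt{\bbE d^4\cdot\bbE\|\Phat-P\|^2}\to0.
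\]

\textbf{Bounding $U$:} Let $u^2=\bbE\rms(U)^2$. Explicitly, $U_{i,j}=\frac1K\sum_{j'\equiv j}W_{i,j'}X_{i,j'}$. Given $\Omega$, this has variance $\frac1{4K^2}\sum_{j'\equiv j}W_{i,j'}^2$. Since $W_{i,j'}^2\geq W_{i,j'}$ and $\bbE\sum_{j'\equiv j}W_{i,j'}=K$, we get
\begin{equation}
\label{eqn:u}
u\geq\frac1{2\sqrt K}.
\end{equation}
Let $U'$ be formed like $U$, with $\omega_1$ replaced by an independent copy. Then $U'$ has the law of $U$ and is independent of $\omega_1$, so $\bbE(U'_{\omega_1})^2=u^2$. Moreover $|U-U'|\leq2/K\leq4u$ entrywise. It follows that $\bbE\av_\Omega(U\circ U)=\bbE U_{\omega_1}^2\leq25u^2$. By~\eqref{eqn:u} and $\bbE\eta^2\to0$,
\begin{equation}
\label{eqn:insample}
\bbE\av_\Omega(\Zhat\circ\Zhat)\leq(25+o(1))u^2.
\end{equation}

\textbf{Bounding the MSE from below:} The function $z\mapsto z/25$ lies in $\cG$. Comparing it with $\ghat$ in~\eqref{eqn:lpav}, and discarding the nonnegative term $\av_\Omega(\Mhat\circ\Mhat)$, gives
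\begin{equation}
\label{eqn:compare}
2\av_\Omega(X\circ\Mhat)\geq\frac2{25}\av_\Omega(X\circ\Zhat)-\frac1{625}\av_\Omega(\Zhat\circ\Zhat).
\end{equation}
Let $V_{i,j}=\ghat(U_{i,j})$, so that $|V-\Mhat|\leq\eta$ entrywise, and let $v^2=\bbE\rms(V)^2$. The rows of $U$ and $V$ are constant on residue classes, so both matrices satisfy $H=HP$. For any such $H$, equation~\eqref{eqn:A} gives $\av_\Omega(X\circ H)=\av(A\circ H)=\av(U\circ H)$. Therefore
\[
\av_\Omega(X\circ\Mhat)\leq\av(U\circ V)+\eta,\qquad \av_\Omega(X\circ\Zhat)\geq\rms(U)^2-\eta.
\]
Take expectations in~\eqref{eqn:compare}. Cauchy--Schwarz, \eqref{eqn:u} and~\eqref{eqn:insample} give $2uv\geq(\frac2{25}-\frac1{25}-o(1))u^2$, that is, $v\geq(\frac1{50}-o(1))u$. Finally, $\rms(\Mstar)\leq\theta\leq1/(200\sqrt K)$, so
\[
\sqrt{\MSE(\Mhat)}\geq v-\sqrt{\bbE\eta^2}-\theta\geq\frac1{100\sqrt K}-\frac1{200\sqrt K}-o(1).
\]
This proves $\liminf\MSE(\Mhat)\geq1/(40000K)$.\qed

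\end{document}
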